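\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\Sus}{\mathcal S}
\newcommand{\Lst}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{How many tests must be repeated?\\ Noisy group testing with the noiseless number of pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact identification of the defective items among $n$, when each item is independently defective with probability $n^{\theta-1}$ and each test outcome is independently wrong with probability $q$. Here $\theta\in(0,1)$ and $q\in(0,1/2)$ are known constants. The pools are fixed in advance and are asymptotically no more numerous than the noiseless problem requires. Each pool is tested once and may then be retested adaptively. We ask how many retests are needed. For $q\ge0.01$, and for every $q$ when $\theta\ge0.8$, the optimal exponent of $n$ is $\min\{\theta,1-\theta\EE(q)\}$, where $\EE$ is an explicit function that is positive exactly when $q<q^*\approx0.132$. The lower bound covers all pool designs and retesting rules. For every $q<q^*$ and $\theta>1/(1+\EE(q))$, an efficient algorithm succeeds after one round of retests on a vanishing fraction of the pools. In that range noise does not increase the total number of tests, to first order.
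\end{abstract}

\section{Introduction}

In {\it group testing}~\cite{Dorfman,AJS} one looks for a small set $\D$ of defective items among $n$ by testing pools of items. A noiseless test reports whether its pool meets $\D$. If about $d=n^\theta$ items are defective and the pools are chosen in advance, then the optimal number of noiseless tests is asymptotically
\begin{equation}\label{eq:Tstar}
T^*=\max\left\{d\log\frac nd,\ \frac{d\log d}{\ln 2}\right\},
\end{equation}
where $\log$ is binary~\cite{CGHL,BSP}.

Chan, Che, Jaggi and Saligrama~\cite{CCJS} analyze two responses to noisy outcomes. Their algorithm NCBP keeps the pools of a noiseless design and repeats {\it every} test $\Theta(\log n)$ times. Their algorithm NCOMP repeats nothing, and uses a constant factor more pools. NCOMP needs fewer tests, and the sharp thresholds found since then also pay for noise with extra pools. We return to NCBP and ask how much of its repetition is really necessary.

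Our model rests on three assumptions.
\begin{itemize}
\item {\it Fixed pools:} All pools are formed before any outcome is seen, and each is tested once. No new pool is formed later, and individual items cannot be revisited. This is the situation when pooling is the expensive step, or when only the pooled material is kept.
\item {\it No spare pools:} There are at most $(1+\epsilon)T^*$ pools, with $\epsilon$ arbitrarily small.
\item {\it Adaptive retests:} Any pool may be tested again, with fresh noise. The choice may depend on all earlier outcomes.
\end{itemize}

Repeating everything takes $n^{\theta+o(1)}$ retests. We show that $n^{1-\theta\EE(q)}$ retests suffice whenever this number is polynomially smaller, where $\EE(q)$ is defined in (\ref{eq:E}) below. The total number of tests is then arbitrarily close to $T^*$, as if there were no noise. For example, at $q=0.01$ and $\theta=0.7$ there are $n^{0.7+o(1)}$ pools, and $n^{0.64}$ retests are enough.

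We also show that no design and no retesting rule improves on the smaller of these two exponents, provided that $q\ge0.01$ or $\theta\ge0.8$. For the remaining parameters we prove a lower bound that need not match.

Section~\ref{sec:back} gives the model and the algorithms, and Section~\ref{sec:main} states the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:num} lists some numerical values.

\subsection{Prior Work}

The threshold (\ref{eq:Tstar}) is due to Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL}; see Bay, Scarlett and Price~\cite{BSP} for the independent prior used here. We use it in the following form. For fixed $\theta\in(0,1)$ and $\epsilon>0$, noiseless non-adaptive recovery with vanishing error probability is possible with $(1+\epsilon)T^*$ tests and impossible with $(1-\epsilon)T^*$ tests. Noisy tests and retests can be simulated from noiseless outcomes, so our model also needs $(1-o(1))T^*$ pools.

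For noisy tests without retests, Chen and Scarlett~\cite{CS} and Coja-Oghlan {\it et al.}~\cite{SPEX} found the exact threshold of constant-column designs, and~\cite{SPEX} attains that number of tests efficiently. It exceeds $T^*$ by a constant factor. The noisy adaptive algorithms of Scarlett~\cite{Scarlett} and Teo and Scarlett~\cite{TS} form new pools in later stages, which our model forbids. Uniform repetition is a standard device~\cite{CCJS,GGJZ}, and selective retesting of pools appears in the screening literature~\cite{LTP}. We know of no earlier work on the number of retests needed with an optimal number of pools.

Several of our tools are borrowed. Bounding the probability that an item is hidden by a correlation inequality goes back to~\cite{MT,Aldridge}. Refining a rough estimate by likelihood scores, with an expansion property controlling the errors, follows~\cite{CGHL,SPEX}. Estimating first and verifying afterwards is the plan of~\cite{Scarlett}, and repeating only in case of doubt is the idea of decision feedback~\cite{Forney}. The function $\EE$ is a hypothesis-testing exponent of Hoeffding's type~\cite{Hoeffding}.

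The main new work is in the lower bound. It needs a description of {\it every} design that is nearly optimal for the second term of (\ref{eq:Tstar}), given in Lemma~\ref{lem:structure}. It also needs a decorrelation statement, Lemma~\ref{lem:decor}, which is in the spirit of entropy-efficient decompositions~\cite{Eldan} and graph containers~\cite{KW}.

\section{Background}\label{sec:back}

\subsection{Model and Notation}

Fix $\theta\in(0,1)$ and $q\in(0,1/2)$, and put
\[
d=n^\theta,\qquad p=d/n,\qquad \Delta=\log d,\qquad \lambda=(1-q)/q .
\]
Each item belongs to $\D$ independently with probability $p$. A {\it $(T,R)$-scheme} chooses pools $P_1,\dots,P_T$ and tests each of them once. It then makes at most $R$ further tests, each on an adaptively chosen pool from this list, and outputs an estimate of $\D$. Every outcome is flipped independently with probability $q$. Schemes may be randomized. A scheme {\it succeeds} if its estimate equals $\D$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

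The {\it retest exponent} $\rho^*(q,\theta)$ is the infimum of all $\rho\ge0$ with the following property: for every $\epsilon>0$, there are schemes with $T\le(1+\epsilon)T^*$ and $R\le n^\rho$ that succeed w.h.p.

For $s\in[0,1]$ define
\[
\psi(s)=q^s(1-q)^{1-s}+q^{1-s}(1-q)^s,\qquad m(s)=\log\frac{1+\psi(s)}2 .
\]
The function $m$ is strictly convex and symmetric about $1/2$, with $m(0)=0$ and $-1<m\le0$. Our bounds are expressed through
\begin{equation}\label{eq:E}
\EE=\EE(q)=\max_{0\le s<1}\frac{-m(s)-s}{1-s}.
\end{equation}

To locate the maximum, let
\[
a(s)=sm'(s)-m(s),\qquad b(s)=a(s)-m'(s).
\]
Since $a'=sm''$ and $b'=-(1-s)m''$, the function $a$ is strictly increasing and $b$ is strictly decreasing. Moreover $a(0)=0$ and $a(1/2)=b(1/2)=-m(1/2)<1$. Let $s_0\in[0,1/2)$ be the least $s$ with $b(s)\le1$. The derivative of the ratio in (\ref{eq:E}) is $(b(s)-1)/(1-s)^2$. Hence the maximum is at $s_0$, and substitution gives
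\begin{equation}\label{eq:Ea}
\EE=a(s_0)<-m(1/2)<1 .
\end{equation}
Thus $\EE>0$ if and only if $b(0)>1$, that is, $(1-2q)\log\lambda>2$. This is the condition $q<q^*\approx0.132$.

Finally, put
\[
\kappa(s)=\max\{0,\ m(2s)-2m(s)-1\}\quad(0\le s\le1/2),\qquad \kappa=\kappa(s_0)\in[0,1).
\]

We use two standard inequalities for independent random variables~\cite{BLM}. Harris's inequality says that increasing functions of them are non-negatively correlated. The Efron--Stein inequality says that $\mathrm{Var}\,Z\le\sum_i\E(Z-Z^{(i)})_+^2$, where $Z^{(i)}$ is obtained from $Z$ by resampling the $i$th variable.

\subsection{Algorithms}\label{sec:alg}

Let $K=\lceil4(1-2q)^{-2}\ln n\rceil$. By Hoeffding's inequality, the majority of $K$ retests of a pool fails to give its true outcome with probability at most $n^{-2}$.

\medskip
\noindent{\bf Full repetition:}

Take an optimal noiseless design, retest every pool $K$ times, and pass the majorities to the noiseless decoder. This is the rule of NCBP~\cite{CCJS} applied to the design of~\cite{CGHL}. It shows that $\rho^*\le\theta$.

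\medskip
\noindent{\bf Selective repetition:}

The design consists of $W=\lceil(1+\epsilon)\Delta\rceil$ independent random partitions. In each partition, every item independently joins one of $\lceil d/\ln2\rceil$ pools, chosen uniformly.

Given a set $X$ of items, the {\it score} $L_v(X)$ of an item $v$ is computed from the first outcomes of those pools of $v$ that avoid $X\setminus\{v\}$. Each positive outcome contributes $\log\lambda$ and each negative one contributes $-\log\lambda$. We use two thresholds,
\[
\ell_-=-(1-\EE)\Delta,\qquad \ell_+=(1-\EE)\Delta+2\log(n/d).
\]
We say that $v$ {\it touches} $X$ if at least $\beta\Delta$ pools of $v$ meet $X\setminus\{v\}$. The constants $\beta>0$ and $q'\in(q,1/2)$ are chosen in Section~\ref{sec:upper}.

\begin{enumerate}
\item {\it Estimate.} Let $X$ be the set of items with at most $q'W$ negative first outcomes. This is NCOMP.
\item {\it Refine.} Replace $X$ by $\{v:L_v(X)>0\}$, and do so $\lceil\log n\rceil$ times.
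\item {\it List the doubtful items.} Let $\Lst_0$ consist of the items $v\in X$ with $L_v(X)<\ell_+$ and the items $v\notin X$ with $L_v(X)>\ell_-$. Starting from $\Lst=\Lst_0$, add any outside item that touches $\Lst$, until none remains.
\item {\it Retest.} Retest every pool that meets $\Lst$ a total of $K$ times, and take majorities. Give up if this would exceed the retest budget.
\item {\it Resolve.} Items outside $\Lst$ are labelled according to $X$. While the set $U$ of unlabelled items is non-empty, choose $v\in U$ that does not touch $U$, giving up if there is none. Label $v$ defective if and only if one of its pools has a positive majority, no item labelled defective, and no other item of $U$.
\end{enumerate}
The algorithm runs in polynomial time, and all its retests take place in one round.

\section{Main Results}\label{sec:main}

\subsection{Lower Bounds}

The first theorem applies to arbitrary pools and to any number of rounds of retests.

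\begin{theorem}\label{thm:lower}
Fix $\theta\in(0,1)$ and $q\in(0,1/2)$, and let
\[
\rho_-=\min\{1-\theta\EE,\ \theta-\kappa(1-\theta)\}.
\]
For all $\eta,\delta>0$ there is an $\epsilon>0$ such that, for all large $n$, every scheme with $T\le(1+\epsilon)T^*$ and $R\le n^{\rho_--\eta}$ succeeds with probability less than $\delta$.
\end{theorem}

For $\theta\ge1/2$ we have $\rho_->0$. In that range, a scheme with no retests therefore needs a constant factor more than $T^*$ pools, whatever its design.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Suppose that $0<q<q^*$ and $1/(1+\EE)<\theta<1$. For every $\epsilon>0$, selective repetition succeeds w.h.p.\ with $(1+\epsilon+o(1))T^*$ pools and at most $n^{1-\theta\EE}$ retests.
\end{theorem}

The hypothesis says that $n^{1-\theta\EE}$ is polynomially smaller than $d$. Under it, the least possible total $T+R$ is therefore $(1+o(1))T^*$.

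Combining the bounds gives the retest exponent.

\begin{theorem}\label{thm:exact}
Fix $\theta\in(0,1)$ and $q\in(0,1/2)$. If $q\ge0.01$ or $\theta\ge0.8$, then
\[
\rho^*(q,\theta)=\min\{\theta,\ 1-\theta\EE(q)\}.
\]
\end{theorem}

\noindent{\bf Note:} We do not claim this formula when both $q<0.01$ and $\theta<0.8$. Also, the exponent does not see factors of $n^{o(1)}$. So $\rho^*=\theta$ rules out a polynomial saving over full repetition, but does not by itself rule out $R=o(T)$.

\section{Proof of lower bounds}\label{sec:lower}

Suppose that Theorem~\ref{thm:lower} fails for some $\eta$ and $\delta$. Then, along a sequence $n\to\infty$, there are schemes with
\[
T\le(1+o(1))T^*,\qquad R\le n^{\rho_--\eta},\qquad \Pr(\text{success})\ge\delta .
\]
By fixing their random choices we may assume that they are deterministic.

First suppose that $T^*=d\log(n/d)$. Since $R=o(d)$, we may pad each scheme so that it always makes the same number $T'=(1+o(1))d\log(n/d)$ of tests. W.h.p.\ the pair formed by $\D$ and the noise vector takes a value of probability at most $2^{-(1+H(q)-o(1))T'}$, where $H$ is the binary entropy. Each of the $2^{T'}$ outcome strings leads to success for at most one such pair. So the success probability is $o(1)$, a contradiction.

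From now on $T^*=d\Delta/\ln2$. We show that the first outcomes leave many non-defective items under suspicion, and that $R$ pools cannot reach most of them. Together these items then outweigh the true set in the posterior distribution.

\subsection{The structure of a nearly optimal design}

We first discard large pools and items of large degree. W.h.p.\ every pool with more than $2p^{-1}\ln n$ items contains a defective. Delete these pools. At most $O(n/\ln n)$ items lie in more than $\Lambda=\ln^3n$ of the remaining pools. Delete these items.

A scheme for the reduced design can sample the deleted items itself and then simulate the original scheme, treating each deleted pool as truly positive. This loses $o(1)$ in success probability, and we again fix the random choices. We may therefore assume that there are $(1-o(1))n$ items, that each is in at most $\Lambda$ pools, and that
\[
x_t:=p|P_t|\le2\ln n\quad\text{for all }t .
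\]

Write $t\ni v$ if $v\in P_t$. Write $u\sim v$, and call $u$ a {\it neighbour} of $v$, if $u\ne v$ and the two share a pool. By the Chernoff bound, an item has more than $\ln^5n$ defective neighbours with probability $n^{-\omega(1)}$. ``Almost all'' means all but an $o(1)$ fraction. Estimates for individual items and pools are uniform over the items and pools concerned.

\begin{lemma}\label{lem:structure}
There are a set $V$ of $(1-o(1))n$ items, subsets $\tilde P_t\subseteq P_t$, and for each $v\in V$ a set $C_v$ of $(1+o(1))\Delta$ pools containing $v$, with the following properties. Put $A_{tt'}=p|\tilde P_t\cap\tilde P_{t'}|$ for $t\ne t'$, and $A_{tt}=0$. For all $v\in V$ and $t\in C_v$:
\begin{itemize}
\item[(a)] $p|P_t|=\ln2+o(1)$ and $p|\tilde P_t|=\ln2+o(1)$;
\item[(b)] $\sum_{t'\in C_v\setminus\{t\}}p|P_t\cap P_{t'}|=o(1)$;
\item[(c)] $\sum_{t'}A_{tt'}^2=o(1)$;
\item[(d)] $\sum_{t'\ni v,\ t'\notin C_v}(1-p)^{|P_{t'}|-1}=o(\Delta)$;
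\item[(e)] $\sum_{u\in V,\ u\sim v}p\,2^{|C_u\cap C_v|}\le n^{o(1)}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:}
Call $v$ {\it hidden} if each of its pools contains a defective other than $v$, and let $h_v$ be the probability of this event.

\smallskip
{\it Step 1: Items are rarely hidden.}
Let $Z$ be the number of hidden defectives. Removing a hidden defective from $\D$ leaves the law of all outcomes unchanged and multiplies the prior probability by $(1-p)/p$. Each outcome string is decoded to only one set. Summing over these strings gives $\Pr(\text{success},Z\ge1)\le p/(1-p)$. Hence $\Pr(Z=0)\ge\delta-o(1)$.

The variable $Z$ is increasing in $\D$. Removing a defective lowers $Z$ by at most $1+\Lambda$, because each of its pools exposes at most one other defective. A given hidden defective is lost by the removal of at most $1+\Lambda$ different items. Efron--Stein therefore gives $\mathrm{Var}\,Z\le(1+\Lambda)^2\E Z$. By Chebyshev's inequality, $p\sum_vh_v=\E Z=O(\ln^6n)$. So $h_v\le d^{-1}\ln^7n$ for almost all $v$.

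\smallskip
{\it Step 2: Pool sizes and degrees.}
Let $\alpha_t=1-(1-p)^{|P_t|-1}$, let $f(x)=-\ln(1-e^{-x})$, and let $U_v=\sum_{t\ni v}f(x_t)$. At most $Tp^{-1/2}=o(n)$ items lie in a pool of size less than $p^{-1/2}$. For all other pools, concavity gives $\alpha_t\ge(1-\sqrt p)(1-e^{-x_t})$. By Harris's inequality, almost all $v$ therefore satisfy
\[
h_v\ge\prod_{t\ni v}\alpha_t\ge\tfrac12e^{-U_v}.
\]
With Step 1, this gives $U_v\ge(1-o(1))\ln d$ for almost all $v$.

The function $xf(x)$ tends to $0$ at $0$ and at $\infty$, and has its unique maximum $\ln^22$ at $x=\ln2$. Thus
\[
\sum_vU_v=p^{-1}\sum_tx_tf(x_t)\le p^{-1}T\ln^22\le(1+o(1))\,n\ln d .
\]
All these bounds must be asymptotically tight. Hence $T=(1+o(1))T^*$, almost all items have $U_v=(1+o(1))\ln d$, and almost all pools have $x_t=\ln2+o(1)$. Call such pools {\it regular}. The other pools contribute $o(n\ln d)$ to $\sum_vU_v$.

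It follows that almost all items $v$ are {\it good}, in the following sense. The irregular pools contribute $o(\Delta)$ to $U_v$, the set $\partial v$ of regular pools of $v$ has size $(1+o(1))\Delta$, and
\begin{equation}\label{eq:good}
d^{-1-o(1)}\le\prod_{t\ni v}\alpha_t\le h_v\le d^{-1}\ln^7n .
\end{equation}

\smallskip
{\it Step 3: The pools of a good item are nearly disjoint.}
Fix a good $v$, and let $N_t$ be the number of defectives in $P_t\setminus\{v\}$. Say that $B\subseteq\partial v$ is {\it covered} if $N_t\ge1$ for all $t\in B$. Let $h(B)$ be the probability of this event, and let $F(B)=h(B)/\prod_{t\in B}\alpha_t$. By Harris's inequality and (\ref{eq:good}), we have $F\ge1$ and $\ln F(\partial v)\le\gamma^2\Delta$ for some positive $\gamma=o(1)$.

Choose $B\subseteq\partial v$ to maximize $\gamma|B|-\ln F(B)$. Comparison with $\partial v$ gives $|B|\ge|\partial v|-\gamma\Delta$. Comparison with the subsets of $B$ gives
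\begin{equation}\label{eq:r}
h(B\setminus S)\ge r^{|S|}h(B)\quad\text{for all }S\subseteq B,\qquad\text{where } r=\frac{e^{-\gamma}}{\max_{t\in B}\alpha_t}=2+o(1).
\end{equation}

Let $k_z$ be the number of pools of $B$ that contain the item $z\ne v$. Call $z$ {\it pivotal} if it is defective, $B$ is covered, and $B$ would not be covered without $z$. By (\ref{eq:r}),
\[
\Pr(z\text{ is pivotal})\ge p\,(r^{k_z}-1)\,h(B).
\]
The number of pivotal items is at most the number of $t\in B$ with $N_t=1$. Since $\Pr(N_t\ge2)=(1-\ln2)/2+o(1)$, Harris's inequality and (\ref{eq:r}) give
\[
\Pr(N_t=1,\ B\text{ covered})\le h(B)-\Pr(N_t\ge2)\,h(B\setminus\{t\})\le(\ln2+o(1))\,h(B).
\]
Consequently
\[
\sum_zp\,(r^{k_z}-1)\le(\ln2+o(1))|B|=\sum_zp\,k_z+o(\Delta).
\]
Now $r^k-1\ge k(r-1)+\binom k2(r-1)^2$, so $\sum_zp\binom{k_z}2=o(\Delta)$. The item $v$ itself would add only $O(p\Delta^2)=o(1)$ to this sum. Thus the sum of $p|P_t\cap P_{t'}|$ over distinct $t,t'\in B$ is $o(\Delta)$. Deleting $o(\Delta)$ pools from $B$ leaves a set $B_v$ with
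\begin{equation}\label{eq:Bv}
\sum_{t'\in B_v\setminus\{t\}}p|P_t\cap P_{t'}|=o(1)\quad\text{for every }t\in B_v .
\end{equation}

\smallskip
{\it Step 4: Construction and verification.}
Let $\tilde P_t$ be the set of good items $z$ with $t\in B_z$. Then $p|\tilde P_t|\le\ln2+o(1)$ for every $t$, while $\sum_tp|\tilde P_t|=(1+o(1))d\Delta=(1+o(1))T\ln2$. So almost all pools have $p|\tilde P_t|=\ln2+o(1)$. Let $C_v$ consist of the pools of $B_v$ with this property. The regular pools without it have total size $o(n\Delta)$. Hence $|C_v|=(1+o(1))\Delta$ for almost all good $v$, and these items form $V$.

Parts (a) and (b) are now immediate. For (c), equation (\ref{eq:Bv}) gives
\[
\sum_{t'}A_{tt'}^2=p\sum_{z\in\tilde P_t}\ \sum_{t'\in B_z}A_{tt'}=o(1).
\]
For (d), only $o(\Delta)$ regular pools of $v$ lie outside $C_v$. An irregular pool $t'$ contributes at most $2e^{-x_{t'}}\le2f(x_{t'})$, and these terms sum to $o(\Delta)$ because $v$ is good.

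For (e), Harris's inequality and (\ref{eq:good}) give
\[
\Pr(v\text{ hidden}\mid u\in\D)\ge\prod_{t\ni v,\ u\notin P_t}\alpha_t\ge d^{-1-o(1)}\,2^{|C_u\cap C_v|}.
\]
Multiply by $p$ and sum over $u\in V$ with $u\sim v$. The left side becomes at most the expected number of defective neighbours of $v$, counted on the event that $v$ is hidden. This is at most $h_v\ln^5n+n^{-\omega(1)}\le d^{-1+o(1)}$. \hfill$\Box$

\subsection{A decorrelation lemma}

Lemma~\ref{lem:structure} controls the dependence among the pools of one item. The pools of two different items may still be strongly dependent. The next lemma shows that every family of items contains many pairs for which they are not. Write $A(C,C')=\sum_{t\in C,\,t'\in C'}A_{tt'}$.

\begin{lemma}\label{lem:decor}
Let $A$ be a symmetric non-negative matrix and let $0<\gamma\le1$. Let $(C_v)_{v\in I}$ be a non-empty finite family of sets of indices, each of size at most $w$. Suppose that, whenever $t\in C_v$,
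\[
\sum_{t'\in C_v}A_{tt'}\le\gamma\qquad\text{and}\qquad\sum_{t'}A_{tt'}^2\le\gamma .
\]
Then at least $\frac14e^{-4\sqrt\gamma\,w}|I|^2$ ordered pairs $(u,v)\in I^2$ satisfy $A(C_u,C_v)\le12\gamma^{1/4}w$.
\end{lemma}

\noindent{\bf Proof:}
For a distribution $\pi$ on $I$, let $\mu_t=\pi\{v:t\in C_v\}$. Let $\pi_0$ be uniform, and let $\KL$ denote relative entropy in nats. Choose $\pi$ to maximize
\[
\sqrt\gamma\sum_t\mu_t^{3/2}-\KL(\pi\|\pi_0).
\]
Since $0\le\sum_t\mu_t^{3/2}\le w$, comparison with $\pi_0$ gives $\KL(\pi\|\pi_0)\le\sqrt\gamma\,w$.

The maximizer has full support, because entropy has infinite slope at the boundary of the simplex. Stationarity then gives $\ln\pi(v)=\text{const}+\frac32\sqrt\gamma\sum_{t\in C_v}\mu_t^{1/2}$. With this identity, the maximality of $\pi$ says that every distribution $\pi'$, with marginals $\mu'$, satisfies
\begin{equation}\label{eq:breg}
\sqrt\gamma\sum_{j}\left[(\mu_j')^{3/2}-\mu_j^{3/2}-\tfrac32\mu_j^{1/2}(\mu'_j-\mu_j)\right]\le\KL(\pi'\|\pi).
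\end{equation}
Each bracket is non-negative. By Taylor's theorem it is at least $\frac38\mu_j^{-1/2}(\mu_j-\mu_j')^2$ when $\mu'_j<\mu_j$.

Fix $t$ with $\mu_t>0$, and let $\pi'$ be $\pi$ conditioned on $t\in C_v$. The right side of (\ref{eq:breg}) is then $\ln(1/\mu_t)$. Since $\sqrt x\ln(1/x)\le2/e$,
\[
\sum_{j:\ \mu_j\le\mu_t}(\mu_j-\mu_j')_+^2\le\frac{8}{3\sqrt\gamma}\sqrt{\mu_t}\,\ln\frac1{\mu_t}\le\frac2{\sqrt\gamma}.
\]
The first hypothesis gives $\sum_jA_{tj}\mu'_j\le\gamma$. The second hypothesis and the Cauchy--Schwarz inequality now give
\[
\sum_{j:\ \mu_j\le\mu_t}A_{tj}\mu_j\le\gamma+\sqrt2\,\gamma^{1/4}\le3\gamma^{1/4}.
\]
Multiply by $\mu_t$ and sum over $t$. By the symmetry of $A$, we obtain $\sum_{t,j}\mu_tA_{tj}\mu_j\le6\gamma^{1/4}w$.

The last sum is the mean of $A(C_u,C_v)$ under $\pi\otimes\pi$. So the set $G$ of pairs in the statement has $(\pi\otimes\pi)(G)\ge1/2$. By the data-processing inequality,
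\[
\tfrac12\ln\frac{|I|^2}{|G|}\le2\,\KL(\pi\|\pi_0)+\ln2\le2\sqrt\gamma\,w+\ln 2,
\]
which is the claim. \hfill$\Box$

\subsection{Suspects}

Fix $s\in(s_0,1/2)$ and put $N=nd^{-a(s)}$. By continuity we can take $s$ so close to $s_0$ that
\begin{equation}\label{eq:budget}
R\le n^{-\eta/2}\min\{N,\ d\,p^{\kappa(s)}\}.
\end{equation}
Note that $a(s)<1$ and $b(s)<1$.

Let $\xi_t=1$ if the first test of pool $t$ is flipped, and $\xi_t=-1$ otherwise. Then $\E\lambda^{s\xi_t}=\psi(s)$. For $v\in V$ and $t\in C_v$, define
\[
Q_{v,t}=\tilde P_t\setminus\bigcup_{t'\in C_v\setminus\{t\}}P_{t'} .
\]
For fixed $v$ these sets are disjoint and do not contain $v$. By Lemma~\ref{lem:structure}(a) and (b), $p|Q_{v,t}|=\ln2+o(1)$. Put
\[
Y_v=\log\lambda\sum_{t\ni v:\ (P_t\setminus\{v\})\cap\D=\emptyset}\xi_t,
\qquad
Y_v'=\log\lambda\sum_{t\in C_v:\ Q_{v,t}\cap\D=\emptyset}\xi_t .
\]
For $v\notin\D$, the number $2^{Y_v}$ is the likelihood ratio of $\D\cup\{v\}$ against $\D$ after the first tests. The variable $Y'_v$ approximates $Y_v$ by a sum of independent terms.

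Call $v\in V\setminus\D$ a {\it suspect} if $Y_v$ and $Y'_v$ are both within $\gamma_n\Delta$ of $m'(s)\Delta$, where $\gamma_n\to0$ sufficiently slowly. Let $\Sus$ be the set of suspects.

\begin{lemma}\label{lem:many}
Each $v\in V$ is a suspect with probability $d^{-a(s)+o(1)}$. Moreover, w.h.p.\ $|\Sus|\ge Nn^{-o(1)}$.
\end{lemma}

\noindent{\bf Proof:}
By independence, $\E2^{sY'_v}=d^{m(s)+o(1)}$. Tilt the probability measure by a density proportional to $2^{sY'_v}$. Under the tilted measure, $Y'_v$ is still a sum of $|C_v|$ independent bounded terms, each now of mean $m'(s)+o(1)$.

A pool can contribute differently to $Y_v$ and $Y'_v$ in only two ways.
\begin{itemize}
\item We have $t\in C_v$, and $P_t\setminus Q_{v,t}$ contains a defective. The items of $P_t\setminus Q_{v,t}$ lie in none of the sets $Q_{v,t'}$, so the tilt does not change their law. The expected number of such pools is $o(\Delta)$.
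\item We have $t\notin C_v$, and $P_t\setminus\{v\}$ contains no defective. Since $\psi(s)\le1$, the tilted law of $\D$ has an increasing density. By Harris's inequality and Lemma~\ref{lem:structure}(d), the expected number of such pools is $o(\Delta)$.
\end{itemize}
The tilt also leaves the law of $v$ itself unchanged. So, for a suitable $\gamma_n$, the item $v$ is a suspect with tilted probability $1-o(1)$. On this event the density is $d^{sm'(s)-m(s)+o(1)}=d^{a(s)+o(1)}$. This proves the first claim.

For the second, apply Efron--Stein to the item states and the variables $\xi_t$. Changing one variable changes $|\Sus|$ by at most $n^{o(1)}/p$. Whether $v$ is a suspect depends on at most $\Lambda$ noise variables and on at most $n^{o(1)}/p$ items. Except with probability $n^{-\omega(1)}$, at most $n^{o(1)}$ of these items are defective. Each of the others changes with probability $p$ when resampled. Hence
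\[
\sum_i\E(|\Sus|-|\Sus^{(i)}|)_+\le n^{o(1)}\E|\Sus|,
\qquad
\mathrm{Var}\,|\Sus|\le n^{o(1)}p^{-1}\E|\Sus| .
\]
Since $p\,\E|\Sus|=d^{1-a(s)+o(1)}$ and $a(s)<1$, Chebyshev's inequality completes the proof. \hfill$\Box$

\begin{lemma}\label{lem:spread}
We have $\displaystyle\E\sum_t|\Sus\cap P_t|^2\le n^{o(1)}\left(N+\frac{N^2}{d\,p^{\kappa(s)}}\right)$.
\end{lemma}

\noindent{\bf Proof:}
By Lemma~\ref{lem:structure}(b) and (c), Lemma~\ref{lem:decor} applies to every non-empty subset of $V$, with $w=2\Delta$ and a common $\gamma=o(1)$. Call $(u,v)$ {\it weak} if $A(C_u,C_v)\le24\gamma^{1/4}\Delta$. This property depends only on the design. Each set $\Sus\cap P_t$ contains at least $n^{-o(1)}|\Sus\cap P_t|^2$ weak ordered pairs, and a pair lies in at most $\Lambda$ pools. Therefore
\begin{equation}\label{eq:pairs}
\E\sum_t|\Sus\cap P_t|^2\le n^{o(1)}\Big(\E|\Sus|+\sum_{u\sim v\text{ weak}}\Pr(u,v\in\Sus)\Big).
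\end{equation}

Fix a weak pair $u\sim v$, and let $k=|C_u\cap C_v|$. For $t\in C_u\cup C_v$, let $Q_t$ be the union of whichever of $Q_{u,t}$ and $Q_{v,t}$ are defined. Let $\psi_t=\psi(2s)$ if both are defined, and $\psi_t=\psi(s)$ otherwise. In both cases $\psi_t\le1$. Averaging over the noise gives
\[
\E\,2^{s(Y'_u+Y'_v)}\le\E\prod_{t\in C_u\cup C_v}\big(\psi_t+(1-\psi_t)\mathbf 1\{Q_t\cap\D\ne\emptyset\}\big).
\]

Every item lies in at most two of the sets $Q_t$. Let $J$ be the set of items that lie in two. Then $p|J|\le A(C_u,C_v)=o(\Delta)$. Conditionally on $\D\cap J$, the factors in the product are independent. At most $2|\D\cap J|$ of them involve a member of $\D\cap J$, and these equal $1$, which is at most $2\cdot(1+\psi_t)/2$. Each other factor has mean at most $(1+\psi_t)/2+o(1)$. Since $\E4^{|\D\cap J|}\le e^{3p|J|}=n^{o(1)}$,
\[
\E\,2^{s(Y'_u+Y'_v)}\le d^{2m(s)+o(1)}\,2^{k(m(2s)-2m(s))}.
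\]
Markov's inequality then gives
\[
\Pr(u,v\in\Sus)\le d^{-2a(s)+o(1)}\,2^{k(1+\kappa(s))}.
\]
Lemma~\ref{lem:structure}(e) implies $2^k\le n^{o(1)}/p$. Use this to bound $2^{k\kappa(s)}$, and then sum $2^k$ over $u$ by the same lemma. The sum in (\ref{eq:pairs}) is at most
\[
n\,d^{-2a(s)+o(1)}\,p^{-1-\kappa(s)}=n^{o(1)}\frac{N^2}{d\,p^{\kappa(s)}}.
\]
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:lower}:}

By the Cauchy--Schwarz inequality, any $R$ pools together contain at most $(R\sum_t|\Sus\cap P_t|^2)^{1/2}$ suspects. By Lemma~\ref{lem:spread}, (\ref{eq:budget}) and Markov's inequality, this is w.h.p.\ at most $Nn^{-\eta/8}$. The bound holds for all choices of the $R$ pools at once, so it covers every adaptive rule. By Lemma~\ref{lem:many}, w.h.p.\ at least $Nn^{-o(1)}$ suspects lie in no retested pool.

Let $\mathbf y$ be the string of all outcomes, including retests. Let $\Pr(X,\mathbf y)$ denote the joint probability that the defective set is $X$ and the string is $\mathbf y$. Define
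\[
\Gamma=\sum_{v\notin\D}\frac{\Pr(\D\cup\{v\},\mathbf y)}{\Pr(\D,\mathbf y)}.
\]
The string determines which pools were retested. Hence a suspect $v$ in no retested pool contributes exactly $\frac p{1-p}2^{Y_v}$. So w.h.p.
\[
\Gamma\ge pN\,d^{m'(s)-o(1)}=d^{1-b(s)-o(1)},
\]
which tends to infinity. On the other hand, writing $\hat\D(\mathbf y)$ for the estimate,
\[
\E[\Gamma\,\mathbf 1\{\text{success}\}]=\sum_{\mathbf y}\ \sum_{v\notin\hat\D(\mathbf y)}\Pr(\hat\D(\mathbf y)\cup\{v\},\mathbf y)\le1 .
\]
The success probability is therefore $o(1)$, a contradiction. \hfill$\Box$

\section{Proofs of upper bounds}\label{sec:upper}

\subsection{Selective repetition}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}

Put $\rho=1-\theta\EE$, so that $0<\rho<\theta$. Since $\theta>1/2$, we have $T^*=d\Delta/\ln2$, and the number of pools is as stated. Condition on $\D$, which w.h.p.\ has size within $d^{2/3}$ of $d$. Each pool of a given item $v$ then avoids $\D\setminus\{v\}$ with probability $1/2+o(1)$, independently over the partitions.

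Write $s=s_0$. As $q<q^*$, we have $0<s<1/2$ and $b(s)=1$, so $m'(s)=\EE-1$. Equivalently,
\begin{equation}\label{eq:ids}
m(s)-(1-s)(1-\EE)=-1,\qquad m(s)+s(1-\EE)=-\EE .
\end{equation}
Let $\tau=\epsilon|m(s)|/2$. Choose $\beta\in(0,1/2)$ with $2\beta\log\lambda\le\tau$ and $(1+\epsilon)(1-H(\beta))>1$.

Jensen's inequality gives $H(q)\le2\log(\sqrt q+\sqrt{1-q})=1+m(1/2)$. By (\ref{eq:Ea}) we can therefore choose $q'\in(q,1/2)$ with $1-H(q')>\EE$. Below, $\zeta\in(0,\rho)$ is a sufficiently small constant.

\smallskip
{\it The first estimate.}
By the Chernoff bound, step 1 misses a given defective with probability $n^{-\Omega(1)}$. It accepts a given non-defective with probability at most $2^{-W(1-H(q')-o(1))}\le d^{-\EE}$. Since $nd^{-\EE}=n^\rho$ and $\rho<\theta$, step 1 w.h.p.\ makes at most $dn^{-\zeta}$ errors.

\smallskip
{\it Private pools.}
Call a pool of a defective {\it private} if it contains no other defective. A given defective has fewer than $\beta\Delta$ private pools with probability at most $2^{-W(1-H(\beta)-o(1))}=o(1/d)$. So w.h.p.\ every defective has at least $\beta\Delta$ private pools.

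\smallskip
{\it The true scores.}
Let $L_v=L_v(\D)$. For $\sigma\in\{s,1-s\}$, we have $\E2^{-\sigma L_v}=d^{m(s)-2\tau+o(1)}$ if $v\in\D$, and $\E2^{\sigma L_v}=d^{m(s)-2\tau+o(1)}$ if $v\notin\D$. Apply Markov's inequality with $\sigma=1-s$ in the first line below and $\sigma=s$ in the second. By (\ref{eq:ids}) and $s<1/2$,
\[
\begin{array}{ll}
\text{for }v\in\D: & \text{for }v\notin\D:\\[2pt]
\Pr(L_v\le\ell_-+\tau\Delta)\le d^{-1-\tau+o(1)}, & \Pr(L_v\ge\ell_+-\tau\Delta)\le n^{-1}d^{-\tau+o(1)},\\[2pt]
\Pr(L_v\le\ell_++\tau\Delta)\le (n/d)\,d^{-\EE-\tau+o(1)},\qquad & \Pr(L_v\ge\ell_--\tau\Delta)\le d^{-\EE-\tau+o(1)}.
\end{array}
\]
By the first line, w.h.p.
\begin{equation}\label{eq:safe}
L_v>\ell_-+\tau\Delta\ \text{ for all }v\in\D,\qquad L_v<\ell_+-\tau\Delta\ \text{ for all }v\notin\D .
\end{equation}
Let $\mathcal A$ be the set of items for which the event in the second line occurs. W.h.p.\ $|\mathcal A|\le n^{\rho-\zeta}$.

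\smallskip
{\it Expansion.}
For a set $U$ of items, let $c(U)$ be $W|U|$ minus the number of pools that meet $U$. Suppose $1\le|U|\le2dn^{-\zeta}$, and place the items of $U$ one at a time in each partition. Each placement lands in an already occupied pool with conditional probability at most $2n^{-\zeta}$. Hence
\[
\Pr\big(c(U)\ge\beta\Delta|U|/8\big)\le2^{W|U|}(2n^{-\zeta})^{\beta\Delta|U|/8}=e^{-\Omega(|U|\ln^2n)}.
\]
There are at most $n^{|U|}$ sets of each size. So w.h.p.
\begin{equation}\label{eq:sparse}
c(U)<\beta\Delta|U|/8\quad\text{whenever }1\le|U|\le2dn^{-\zeta}.
\end{equation}

We deduce that
\begin{equation}\label{eq:touch}
\text{every set $E$ with $|E|\le dn^{-\zeta}$ is touched by at most $|E|/2$ items.}
\end{equation}
Otherwise, take a set $S$ of $\lfloor|E|/2\rfloor+1$ items that touch $E$, and let $U=E\cup S$. Then $|U|\le2|E|<4|S|$. A pool with $j\ge2$ members of $U$ contributes $j-1\ge j/2$ to $c(U)$. So $c(U)\ge\beta\Delta|S|/2$, contrary to (\ref{eq:sparse}). In particular, every non-empty $E$ of this size has a member that does not touch $E$.

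Assume from now on that all of the above events hold.

\smallskip
{\it Step 2 leaves few errors.}
Let $E=X\triangle\D$ be the current set of errors. The difference $|L_v(X)-L_v|$ is at most $\log\lambda$ times the number of pools of $v$ that meet $E\setminus\{v\}$. Suppose that $v\notin\mathcal A$ and that $v$ does not touch $E$. Then
\begin{equation}\label{eq:clear}
L_v(X)>\ell_+\ \text{ if }v\in\D,\qquad L_v(X)<\ell_-\ \text{ if }v\notin\D .
\end{equation}
Since $\ell_-<0<\ell_+$, such an item is classified correctly in the next iteration. By (\ref{eq:touch}), the next error set has size at most $|\mathcal A|+|E|/2$, which is again at most $dn^{-\zeta}$. At the end of step 2 we thus have $|E|\le2|\mathcal A|+1$.

\smallskip
{\it The list is short.}
By (\ref{eq:clear}), each member of $\Lst_0$ lies in $\mathcal A\cup E$ or touches $E$. So $|\Lst_0|=O(n^{\rho-\zeta})$. Each item added in step 3 increases $c(\Lst)$ by at least $\beta\Delta$. By (\ref{eq:sparse}), $|\Lst|\le2|\Lst_0|$. For large $n$, step 4 therefore uses at most $KW|\Lst|\le n^\rho$ retests. W.h.p.\ all its majorities are correct.

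\smallskip
{\it The list contains every error.}
Suppose that $E\setminus\Lst$ is non-empty, and choose a member $v$ that does not touch it. By step 3, $v$ does not touch $\Lst$ either. So fewer than $2\beta\Delta$ pools of $v$ meet $E\setminus\{v\}$, and $|L_v(X)-L_v|<\tau\Delta$. If $v\in\D\setminus X$, then (\ref{eq:safe}) gives $L_v(X)>\ell_-$. If $v\in X\setminus\D$, it gives $L_v(X)<\ell_+$. In both cases $v\in\Lst_0$, a contradiction.

\smallskip
{\it Step 5 is correct.}
All labels outside $\Lst$ are correct, and by (\ref{eq:touch}) a suitable $v\in U$ always exists. Suppose that all labels so far are correct. If $v$ is defective, it has at least $\beta\Delta$ private pools, and fewer than $\beta\Delta$ of them meet $U\setminus\{v\}$. So a pool of the required kind exists. Conversely, such a pool is truly positive, and $v$ is its only possible defective. Thus $v$ is labelled correctly, and induction completes the proof. \hfill$\Box$

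\subsection{Where the bounds meet}

\noindent{\bf Proof of Theorem~\ref{thm:exact}:}

Full repetition and Theorem~\ref{thm:upper} give $\rho^*\le\min\{\theta,1-\theta\EE\}$. Theorem~\ref{thm:lower} gives $\rho^*\ge\rho_-$. It remains to check that these bounds agree.

\smallskip
{\it The case $q\ge0.01$.}
We show that $\kappa=0$. This is clear if $s_0=0$, so suppose that $s_0>0$. Put
\[
z=\tfrac12\ln\lambda<2.3,\qquad c=2\sqrt{q(1-q)}>0.198,\qquad y=(1-2s_0)z\in(0,z).
\]
Then $\psi_0:=\psi(s_0)=c\cosh y$ and $\psi(2s_0)=c\cosh(z-2y)$. The equation $b(s_0)=1$ becomes
\[
(z+y)\tanh y=\frac{(1+\psi_0)\ln(1+\psi_0)}{\psi_0}.
\]
The right side is increasing in $\psi_0$, and $\psi_0>0.198$, so it exceeds $1.09$. If $y\le0.42$, the left side is at most $2.72\tanh0.42<1.08$. Hence $y>0.42$.

The claim $\kappa=0$ is equivalent to $1+\psi(2s_0)\le(1+\psi_0)^2$, that is, to
\[
\cosh(z-2y)\le2\cosh y+c\cosh^2y .
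\]
If $z<2y$, this holds because $|z-2y|\le y$. Otherwise the left side is at most $\cosh1.46<2.28$, and the right side is at least $2\cosh0.42+0.198>2.37$.

\smallskip
{\it The case $q<0.01$ and $\theta\ge0.8$.}
As a function of $q$, $\psi(s)$ is concave and symmetric about $1/2$. It is therefore non-decreasing on $(0,1/2)$, and so $\EE$ is non-increasing there. Taking $s=0.4$ in (\ref{eq:E}) gives $\EE(0.01)>0.52$. Thus
\[
1-\theta\EE<0.6\le2\theta-1\le\theta-\kappa(1-\theta),
\]
and both bounds equal $1-\theta\EE$. \hfill$\Box$

\section{Numerical values}\label{sec:num}

The table gives rounded values of (\ref{eq:E}), together with the value of $\theta$ above which Theorem~\ref{thm:upper} applies. These are evaluations of the asymptotic formulas; we have run no simulations.

\begin{center}
\begin{tabular}{c|ccccc}
$q$ & $0.001$ & $0.01$ & $0.02$ & $0.05$ & $0.1$\\ \hline
$\EE(q)$ & $0.830$ & $0.521$ & $0.370$ & $0.147$ & $0.017$\\
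$1/(1+\EE(q))$ & $0.546$ & $0.657$ & $0.730$ & $0.872$ & $0.983$
\end{tabular}
\end{center}

At $q=0.01$ and $\theta=0.7$, the non-adaptive threshold of~\cite{CS,SPEX} evaluates to about $1.6\,T^*$. One round of retests lowers the total number of tests to $(1+o(1))T^*$, and the retest exponent there is $\rho^*\approx0.635$.

\begin{thebibliography}{99}

\bibitem{Dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, 1943.

\bibitem{AJS} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, 2019. arXiv:1902.06002.

\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' \emph{Combin. Probab. Comput.}, vol.~30, 2021. arXiv:1911.02287.

\bibitem{BSP} W.~H. Bay, J.~Scarlett, and E.~Price, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' \emph{Inf. Inference}, vol.~11, 2022.

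\bibitem{CCJS} C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conf.}, 2011. arXiv:1107.4540.

\bibitem{CS} J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' in \emph{Proc. SODA}, 2025.

\bibitem{SPEX} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' arXiv:2402.02895.

\bibitem{Scarlett} J.~Scarlett, ``Noisy adaptive group testing: Bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1803.05099.

\bibitem{TS} B.~Teo and J.~Scarlett, ``Noisy adaptive group testing via noisy binary search,'' arXiv:2106.12193.

\bibitem{GGJZ} V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou, ``Nearly optimal sparse group testing,'' arXiv:1708.03429.

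\bibitem{LTP} E.~Litvak, X.~M. Tu, and M.~Pagano, ``Screening for the presence of a disease by pooling sera samples,'' \emph{J. Amer. Statist. Assoc.}, vol.~89, 1994.

\bibitem{MT} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011. arXiv:0706.3104.

\bibitem{Aldridge} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{Forney} G.~D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.

\bibitem{Hoeffding} W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.

\bibitem{Eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.

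\bibitem{KW} D.~J. Kleitman and K.~J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, 1982.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}
\end{document}
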